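# Dimension Changes of the Optimal Encoders in the Gaussian Distributed Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal encoders of the vector Gaussian distributed information bottleneck evolve as the sum-rate grows. Each encoder is a noisy linear projection, and for a single encoder the dimension of the projection is known never to decrease. We determine, for every number of encoders, which values the dimension at one encoder can take on prescribed intervals of sum-rates. With two encoders, the only restriction is that it never returns to zero. With three or more, there is no restriction. Furthermore, two encoders with observations of dimension at most $n$ can go through $2^{n-1}-2$ changes of dimension, whereas a single encoder goes through fewer than $n$. A third, scalar encoder can alternate exponentially often between being indispensable and receiving no rate.

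## I. Introduction

The information bottleneck (IB) method [1] compresses an observation $Y$ while retaining information about a signal $X$. For jointly Gaussian vectors, Chechik et al. [2] showed that the optimal description is a noisy linear projection of $Y$. As the rate grows, the projection acquires eigendirections in a fixed order and never gives one up. These changes of dimension are the standard example of IB phase transitions. See [3] for a recent geometric account and [4], [5] for other sources.

Estella Aguerri and Zaidi [6] solved the Gaussian distributed IB (D-IB) problem, in which $K$ encoders act separately on conditionally independent observations; see also [7], [8]. The optimal descriptions are again noisy projections. They remark that, under a sum-rate constraint, the dimension at each encoder depends on the descriptions sent by the others, and they point out a change of dimension in their numerical curve. We ask which changes are possible. Can a larger budget make an encoder give up a dimension, and how often? The answer matters whenever the order in which features enter is read as a ranking of their relevance, as in the feature selection method of [9], which uses a related objective.

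In this paper, we first characterize the values that the dimension at one encoder can take on prescribed intervals of sum-rates (Theorem 1). For $K=2$, all that remains of the single-encoder picture is that an encoder, once used, stays in use. For $K\ge3$, even this fails, and every profile occurs. In a second part, we fix the size of the model and count the changes. Their number can be exponential already for $K=2$ (Theorem 2). We also give an upper bound, and show that no dimension is ever lost by two encoders with two-dimensional observations, which is the case plotted in [6].

To our knowledge, these questions have not been considered before. For a scalar source, the sum-rate optimal allocation is a water-filling that admits encoders in order of quality [10]. For a single encoder serving several tasks, Stiles and Wornell [11] recently showed that the rates of two modes can cross. Exponentially long solution paths are known for the Lasso [12] and for support vector machines [13], and from [12] we borrow the idea of adding one weakly coupled variable at a time. Those constructions rely on many separate scalar constraints. Here there are only two matrix variables, and each encoder is free to rotate its projection. For parametric semidefinite programs, Hauenstein et al. [14] prove that there are finitely many rank changes. They also discuss a $3\times3$ example in which the solution passes through rank two between rank-one points, a mechanism that our lower bound iterates.

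*Notation:* For a Hermitian matrix $A$, we write $A=A_+-A_-$ for the decomposition into positive and negative parts. Scalar functions act on $A$ through its eigenvalues. The determinant is $|A|$, the entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or operator norm. The $e_i$ are the standard basis vectors, and $(x;y)$ denotes vertical stacking. Logarithms are natural.

## II. System Model

Consider the memoryless vector Gaussian model of [6]. After whitening, encoder $k\in\mathcal K:=\{1,\dots,K\}$ observes
$$Y_k=H_kX+N_k\in\mathbb C^{M_k},$$
where $X\in\mathbb C^N$ and the noises $N_k$ are independent standard complex Gaussian vectors. We assume that some $H_k$ is nonzero, and set $M:=\sum_kM_k$.

By [6, Theorem 2], relevant information $\Delta$ is achievable at rates $(R_1,\dots,R_K)$ if and only if there are matrices $0\preceq B_k\prec I$ such that, for all $\mathcal S\subseteq\mathcal K$,
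$$\Delta\le\sum_{k\in\mathcal S}\big[R_k+\log|I-B_k|\big]+\log\Big|I+\sum_{k\notin\mathcal S}H_k^HB_kH_k\Big|.\tag{1}$$
The corresponding description is $U_k=A_kY_k+Z_k$, with standard Gaussian $Z_k$ and $A_k^HA_k=B_k(I-B_k)^{-1}$. Its dimension is therefore $\operatorname{rank}B_k$. Under a sum-rate $R$, the largest relevant information is [6, Section IV]
$$\Delta_{\rm sum}(R)=\max_B\ \min\{f(B),\,R-g(B)\},\tag{2}$$
where
$$f(B):=\log\Big|I+\sum_kH_k^HB_kH_k\Big|,\qquad g(B):=-\sum_k\log|I-B_k|.$$

We also define
$$\Sigma:=\Big(I+\sum_jH_j^HB_jH_j\Big)^{-1},\qquad S_k:=H_k\Big(I+\sum_{j\ne k}H_j^HB_jH_j\Big)^{-1}H_k^H .$$
By the matrix inversion lemma, the gradient of $f$ in $B_k$ is
$$H_k\Sigma H_k^H=S_k(I+B_kS_k)^{-1}.\tag{3}$$

The next lemma describes the optimum through the trade-off parameter $s$ of [6]. Conditional water-filling rules of this kind are known, see e.g. [15]. We include a proof because we need uniqueness.

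**Lemma 1.** *For $s>0$, the function $f-sg$ has a unique maximizer $B(s)$. It is continuous in $s$, and it is the only solution of*
$$B_k=\phi_s(S_k),\quad k\in\mathcal K,\qquad \phi_s(\lambda):=\frac{(1-s/\lambda)_+}{1+s},\quad\phi_s(0):=0.\tag{4}$$
*Every $R>0$ equals $f(B(s))+g(B(s))$ for exactly one $s$, which is a continuous and strictly decreasing function of $R$. For this $s$, $B(s)$ is the only maximizer in (2).*

*Proof.* The function $f-sg$ is strictly concave and tends to $-\infty$ when some $|I-B_k|\to0$. It thus has a unique maximizer, characterized by optimality in each $B_k$ separately. As a function of $B_k$, it equals $\log|I+S_kB_k|+s\log|I-B_k|$ up to a constant. At $B_k=\phi_s(S_k)$ its gradient is $-(sI-S_k)_+$, which is negative semidefinite and annihilates $B_k$. This proves (4). Continuity follows from uniqueness and $B_k\preceq I/(1+s)$.

By (4), $B(s)=0$ exactly when $s\ge s_0:=\max_k\|H_k\|^2$, and a nonzero $B(s)$ determines $s$. Let $s'<s\le s_0$, and denote the values at $B(s')$ by primes. Strict optimality gives
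$$s'(g'-g)<f'-f<s(g'-g),$$
so $g'>g$ and $f'>f$. If $H_k\ne0$, then $\|S_k\|$ is bounded away from zero, so $g\to\infty$ as $s\to0$. This gives the correspondence between $R$ and $s$. Finally, for $R=f(B(s))+g(B(s))$ and any $B$,
$$(1+s)\min\{f(B),R-g(B)\}\le f(B)-sg(B)+sR\le(1+s)f(B(s)),$$
with equality throughout exactly at $B=B(s)$. ∎

**Definition 1.** The *dimension* of encoder $k$ at sum-rate $R>0$ is $r_k(R):=\operatorname{rank}B_k(s)$, with $s$ as in Lemma 1. The encoder is *silent* if $r_k(R)=0$, and *active* otherwise. A *transition* is a point of discontinuity of some $r_k$.

We will use three direct consequences of (4).

1. The dimension $r_k$ is the number of eigenvalues of $S_k$ that exceed $s$.
2. A decoupled source coordinate, seen by one encoder only and with gain $\sqrt\lambda$, contributes $(\log(\lambda/s))_+$ to the sum-rate.
3. Let $\Sigma'$ be the optimal $\Sigma$ for the model without encoder $k$, at the same $s$. Then
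$$B_k(s)=0\iff H_k\Sigma'H_k^H\preceq sI.\tag{5}$$

**Remark 1.** Silence has an operational meaning. By Lemma 1, any rates of sum $R$ that achieve $\Delta_{\rm sum}(R)$ satisfy (1) with $B=B(s)$. If encoder $k$ is active, the choice $\mathcal S=\{k\}$ gives $R_k\ge-\log|I-B_k|>0$. If it is silent, the choice $\mathcal S=\mathcal K\setminus\{k\}$ gives $R_k=0$.

## III. Dimension Profile Characterization

In this section we determine the possible profiles of one encoder, with the dimensions of the source and of the observations left free.

**Theorem 1.** *Let $I_1,\dots,I_m$ be disjoint compact intervals in $(0,\infty)$, listed from left to right, and let $d_1,\dots,d_m$ be nonnegative integers. A $K$-encoder model with*
$$r_1(R)=d_\ell\qquad\text{for all }R\in I_\ell,\quad \ell=1,\dots,m,$$
*exists*

*i) for $K=1$, if and only if $1\le d_1\le\dots\le d_m$;*

*ii) for $K=2$, if and only if no positive $d_\ell$ is followed by a zero;*

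*iii) for $K\ge3$, always.*

Part i) follows from [2] and is included for comparison.

**Remark 2.** The profiles of all the encoders cannot be prescribed together. The matrix $H_kH_k^H-S_k$ is positive semidefinite, of rank at most $\sum_{j\ne k}r_j$. Counting the eigenvalues of $H_kH_k^H$ above $s$ then gives $r_k(R')\le\sum_jr_j(R)$ for all $R'\le R$.

### A. A Reduced System

Both of our constructions are carried out in a limit of (4). Let $C=\operatorname{diag}(C_1,\dots,C_K)$ and $L=(L_{kj})$ be real symmetric $M\times M$ block matrices, with $L_{kk}=0$ and $\|L\|<1$. For $t\in\mathbb R$, consider
$$P_k=(G_k)_+,\qquad G_k=C_k+tI-\sum_{j\ne k}L_{kj}P_jL_{jk},\qquad k\in\mathcal K,\tag{6}$$
and set $Q_k:=(G_k)_-$.

Taking diagonal blocks and taking positive parts are both nonexpansive in the Frobenius norm. Hence (6) is the fixed-point equation of a contraction with constant $\|L\|^2$. Its solution is unique, real, and Lipschitz in $t$. Every such system is realized by a D-IB model in the following sense.

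**Lemma 2.** *Fix $\sigma>0$ with $(1+\sigma)\|L\|^2<\sigma$. For small $\delta>0$, let $H_1,\dots,H_K$ be the block rows of the square root of the positive definite matrix*
$$\Gamma=\sigma I+\sqrt{\sigma(1+\sigma)}\,L+\delta C .$$
*Then, at $s=\sigma-\delta t$ and uniformly for bounded $t$,*
$$S_k=sI+\delta G_k(t)+O(\delta^2),\qquad B_k=\frac{\delta P_k(t)}{\sigma(1+\sigma)}+O(\delta^2).\tag{7}$$

*Proof.* Since $S_k\preceq\Gamma_{kk}=\sigma I+\delta C_k$, equation (4) gives $B_k=O(\delta)$. Therefore
$$S_k=\Gamma_{kk}-\sum_{j\ne k}\Gamma_{kj}B_j\Gamma_{jk}+O(\delta^2),\qquad B_k=\frac{(S_k-sI)_+}{\sigma(1+\sigma)}+O(\delta^2).$$
Thus $\sigma(1+\sigma)B_k/\delta$ and $(S_k-sI)/\delta$ satisfy (6) up to errors $O(\delta)$. By contraction, they lie within $O(\delta)$ of its solution. ∎

The main step toward Theorem 1 is its counterpart for the reduced system.

**Proposition 1.** *Let $K\in\{2,3\}$, and let $I_\ell$ and $d_\ell$ satisfy the corresponding condition of Theorem 1. There is a system (6) in which, for every $\ell$ and $t\in I_\ell$, the matrix $G_1(t)$ is nonsingular and has exactly $d_\ell$ positive eigenvalues.*

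*Proof.* See Appendix A. ∎

### B. Proof of Theorem 1

Let $K=1$, and let $\lambda_i$ be the eigenvalues of $H_1H_1^H$. Then $r_1=\#\{i:\lambda_i>s\}$ and $R=\sum_i(\log(\lambda_i/s))_+$, which gives necessity. For sufficiency, start with $d_1$ eigenvalues equal to one. For $\ell=1,2,\dots$ in turn, add $d_{\ell+1}-d_\ell$ eigenvalues equal to the value of $s$ at a rate strictly between $I_\ell$ and $I_{\ell+1}$.

For necessity when $K=2$, apply (5) with $k=1$. In an eigenbasis of $H_2^HH_2$, with eigenvalues $\lambda_i$, the matrix $\Sigma'/s$ is diagonal with entries
$$\min\Big\{\frac1s,\ \frac{1+s}{s(1+\lambda_i)}\Big\}.$$
These decrease with $s$. Hence, if encoder 1 is silent at some sum-rate, it is silent at every smaller one.

For sufficiency when $K\in\{2,3\}$, apply Lemma 2 to the system of Proposition 1. To place the transitions at the required rates, append $\lceil\sigma/\delta\rceil$ independent source coordinates. Each is seen by encoder 2 only, on a new observation coordinate and with gain $\sqrt\sigma$. By (4), the optimum is a direct sum, and $S_1$ is unchanged.

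By (7), the original part contributes $O(\delta)$ to the sum-rate. Thus, uniformly for bounded $t\ge0$,
$$R=\lceil\sigma/\delta\rceil\log\frac{\sigma}{\sigma-\delta t}+O(\delta)=t+O(\delta).$$
It follows that $S_1-sI=\delta G_1(R)+O(\delta^2)$ uniformly for $R\in\bigcup_\ell I_\ell$. For small $\delta$, this gives $r_1=d_\ell$ on $I_\ell$. For $K>3$, add encoders with $H_k=0$. ∎

## IV. Number of Transitions under Sum-Rate Constraint

In this section, we bound the number of transitions in terms of the size of the model. A single encoder has fewer than $M_1$ of them.

**Theorem 2.** *Let $n\ge3$.*

*i) There is a model with $K=2$, $M_1=n$, $M_2=n-1$ and $N=2n-1$ that has at least $2^{n-1}-2$ transitions. In it, $r_1\ge n-1$ at $2^{n-2}$ sum-rates, and $r_1\le n-2$ somewhere between any two of them.*

*ii) The model can be chosen so that, after a third encoder with $M_3=1$ is added, that encoder is alternately active and silent at $2^{n-2}$ increasing sum-rates.*

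The proof is given in Section IV-A. We first state two results in the opposite direction.

**Proposition 2.** *Every model has at most $2^{O(M^2)}$ transitions.*

*Proof.* Let $H$ be the stack of the $H_j$, and put $\Gamma=HH^H$ and $B=\operatorname{diag}(B_1,\dots,B_K)$. Fix $k$ and $0\le r<M_k$, and consider the quadratic equations
$$s=x^2,\qquad xy=1,\qquad\Theta(I+B\Gamma)=\Gamma,$$
$$B_j=F_jF_j^H,\qquad D_j=E_jE_j^H,\qquad D_jB_j=0,\qquad(\Theta_{jj}+D_j)(I-B_j)=sI .$$
Here $x,y$ are real, $F_k$ has $r$ columns, and the other $F_j$ and all $E_j$ are square.

These equations force $s>0$, $\Theta=H\Sigma H^H$ and $0\preceq B_j\prec I$. By (3), they are the optimality conditions of $f-sg$, with multipliers $D_j$. Their solution set therefore projects onto $\{s>0:\operatorname{rank}B_k(s)\le r\}$.

A subset of $\mathbb R^\nu$ defined by equations of degree at most two has at most $2\cdot3^{\nu-1}$ connected components [16]. Since $\nu=O(M^2)$, the projection is a union of $2^{O(M^2)}$ intervals and points. Every transition corresponds to an endpoint of one of these, for one of the $M$ pairs $(k,r)$. ∎

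**Proposition 3.** *If $K=2$ and $M_1,M_2\le2$, then $r_1$ and $r_2$ are nondecreasing.*

*Proof.* See Appendix B. ∎

**Remark 3.** Theorem 2 with $n=3$ shows that Proposition 3 fails as soon as one observation has dimension three. For two encoders with observations of dimension $n$, the worst-case number of transitions lies between $2^{n-1}-2$ and $2^{O(n^2)}$. We do not know the order of the exponent.

### A. Proof of Theorem 2

The idea is to make $Q_1=(G_1)_-$ count in binary. At $2^{n-2}$ values of $t$ it will have rank one, with a different sign pattern each time. It will be unable to pass from one pattern to the next without reaching rank two.

For $0<\eta<1$, put
$$\nu_i=\eta^{i-1},\qquad\Omega_{ij}=\frac{2\nu_i\nu_j}{\nu_i^2+\nu_j^2}.$$
For $\eta=0$, use the limits $\nu=e_1$ and $\Omega=I$. Given a real symmetric $n\times n$ matrix $E$, consider the following conditions on real symmetric $P,Q$:
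$$P=E+t\operatorname{diag}(\nu)+\Omega\circ Q,\qquad P,Q\succeq0,\qquad PQ=0.\tag{8}$$
They are the optimality conditions for minimizing
$$\operatorname{tr}\big[(E+t\operatorname{diag}(\nu))Q\big]+\tfrac12\sum_{i,j}\Omega_{ij}Q_{ij}^2$$
over $Q\succeq0$. Since $\sum_{i,j}\Omega_{ij}Q_{ij}^2\ge(\operatorname{tr}Q)^2/n$, solutions exist, and $\operatorname{tr}(PQ)=0$ gives
$$\operatorname{tr}Q\le n\,\|E+t\operatorname{diag}(\nu)\|.\tag{9}$$
For $\eta>0$ the objective is strongly convex, so the solution is unique and continuous in $t$.

**Lemma 3.** *Fix $\eta\in(0,1)$, $E$ and a compact interval of values of $t$. There are a system (6) with $K=2$, $M_1=n$, $M_2=n-1$ and a positive diagonal matrix $F$ such that, on this interval, $P_1=F^{-1}PF^{-1}$ and $Q_1=FQF$.*

*Proof.* Put
$$m_i=\frac{1-\nu_i^2}{1+\nu_i^2},\qquad f_i=\sqrt{\frac{2\nu_i}{1+\nu_i^2}},\qquad D=\operatorname{diag}(m_i),\qquad F=\operatorname{diag}(f_i).$$
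Then $f_i^2/(1+m_i)=\nu_i$ and $f_i^2f_j^2/(1-m_im_j)=\Omega_{ij}$. Define $P_1,Q_1$ as in the statement. They are positive semidefinite, and $P_1Q_1=0$. Multiplying entry $(i,j)$ of (8) by $(1-m_im_j)/(f_if_j)$ gives
$$P_1-Q_1=\tilde C+t(I-D)+DP_1D,\qquad\tilde C_{ij}:=\frac{1-m_im_j}{f_if_j}E_{ij}.\tag{10}$$

Take $L_{12}=D^{1/2}$, $C_1=\tilde C+\gamma D$ and $C_2=\gamma I$. Choose $\gamma$ so large that
$$P_2:=(\gamma+t)I-D^{1/2}P_1D^{1/2}\succ0$$
on the interval. Then $G_2=P_2$, and $G_1$ is the right-hand side of (10), so (6) holds. Since $m_1=0$, the first coordinate of encoder 2 is decoupled and can be deleted. ∎

Each of the $2^{n-2}$ odd integers $\xi\in[1,2^{n-1}]$ has a unique expansion
$$\xi=\sum_{j=2}^n2^{n-j}\omega_j,\qquad\omega_j\in\{-1,1\},$$
in which $\omega_2=1$. Let $z(\xi):=(\xi,\omega_2,\dots,\omega_n)^T$, and call $t=-\xi^2$ a *sample point*.

**Lemma 4.** *For every $\rho>0$ there is an $E$ with nonpositive diagonal and the following property. At each sample point, every solution of (8) with $\eta=0$ has $\operatorname{rank}P=n-1$ and $Q=zz^T$, where $\|z-z(\xi)\|<\rho$.*

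*Proof.* We may assume $\rho<2^{-n}$. We show by induction on $i\le n$ that the property holds for some $i\times i$ matrix $E$, with rank $i-1$ and with the first $i$ entries of $z(\xi)$. For $i=1$, take $E=0$, which gives $P=0$ and $Q=\xi^2$.

Given $E$ of size $i<n$, let $h=(1,-2^{n-2},\dots,-2^{n-i})^T\in\mathbb R^i$. Its inner product with the first $i$ entries of $z(\xi)$ is $\sum_{j>i}2^{n-j}\omega_j$, a nonzero integer of sign $\omega_{i+1}$. Since $\rho\|h\|<1$, the number $h^Tz$ is also nonzero and has this sign. Put
$$E'=\begin{pmatrix}E&-\epsilon h\\-\epsilon h^T&-1\end{pmatrix}.$$

By (9), and since there are finitely many sample points, it suffices to check the property eventually along any convergent sequence of solutions $(P',Q')$ with $\epsilon\downarrow0$ at one sample point. The limit of $P'$ is block diagonal. Hence the leading blocks converge to a solution $(P,zz^T)$ for $E$, and the last diagonal entry of $Q'$ converges to $1$.

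Suppose the leading block of $P'$ has a unit null vector $y$. Since $P'\succeq0$, the vector $(y;0)$ is then a null vector of $P'$, so $h^Ty=0$. This cannot happen infinitely often, because $\ker P$ is spanned by $z$ and $h^Tz\neq0$. So eventually $\operatorname{rank}P'\ge i$.

As $Q'\ne0$, it follows that $\operatorname{rank}P'=i$ and $Q'=z'z'^T$. We may take $z'=(y;\zeta)$ with $y\to z$ and $\zeta^2\to1$. The last row of $P'z'=0$ reads $P'_{i+1,i+1}\,\zeta=\epsilon h^Ty$. Hence $\zeta\to\omega_{i+1}$, which completes the induction. ∎

We now prove part i). Take $\rho$ small in Lemma 4, and then $\eta>0$ small. By (9) and compactness, the solution of (8) at each sample point is close to a solution with $\eta=0$. Thus, at the sample points,
$$\operatorname{rank}P\ge n-1,\qquad\operatorname{sign}Q_{1j}=\omega_j\quad(j\ge2),\tag{11}$$
$$\big|(e_2-e_n)^TQ(e_2-e_n)-(1-\omega_n)^2\big|<1.\tag{12}$$
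Moreover, for all $t<0$ and all $j$, the inequality $P_{jj}\ge0$ gives $Q_{jj}\ge-E_{jj}-t\nu_j>0$.

Two sample points differ in some $\omega_j$. By (11) and continuity, $Q_{1j}$ vanishes at some point between them. There $Q$ has a positive definite $2\times2$ principal submatrix, so $\operatorname{rank}Q\ge2$.

By Lemma 3, $G_1$ has at least $n-1$ positive eigenvalues at the sample points, and at least two negative eigenvalues at one point between any two consecutive ones. These are finitely many open conditions. For small $\delta$, Lemma 2 transfers them to $S_1-sI$, on neighborhoods of these points. Hence $r_1$ is alternately at least $n-1$ and at most $n-2$, and each of the $2^{n-1}-2$ gaps contains a transition.

For part ii), let $w=F^{-1}(e_2-e_n)$. By (12), at a sample point we have $w^TQ_1w<1$ if $\omega_n=1$, and $w^TQ_1w>3$ if $\omega_n=-1$. In Lemma 2, take $\sigma$ so large that $w^TP_1w\le(1+\sigma)/2$ at all sample points. Add the encoder
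$$H_3=\big(\|w\|^2-2\delta/\sigma\big)^{-1/2}\,w^TH_1 .$$
By (3) and (7), the optimum of the two-encoder model satisfies
$$H_1\Sigma'H_1^H=sI+\delta\Big(\frac{P_1}{1+\sigma}-Q_1\Big)+O(\delta^2).$$
So, by (5), encoder 3 is silent if and only if
$$w^TQ_1w\ge2+\frac{w^TP_1w}{1+\sigma}+O(\delta).$$
For small $\delta$, it is therefore silent exactly at those sample points where $\omega_n=-1$. The last digit $\omega_n$ alternates along consecutive odd integers. ∎

## V. Numerical Example

The constructions above are perturbative. They use high signal-to-noise ratios, and the dimensions that come and go carry little rate. In this section, we show that a loss of dimension also occurs with moderate parameters. Let $K=3$, $N=2$ and
$$H_1=(7,\ 0),\qquad H_2=(6,\ 3),\qquad H_3=(6,\ -3).$$

By (4), encoder 1 alone is active when $s<49$ and $36(1+s)/50+9\le s$, that is, when $243/7\le s<49$. It thus receives the entire sum-rate for $R\le\log(343/243)\approx0.34$ nats.

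Without encoder 1, symmetry and uniqueness give $B_2=B_3=b$. For $b>0$,
$$\frac{s}{1-b}=\frac{36}{1+72b}+\frac9{1+18b},\qquad R=\log\frac{(1+72b)(1+18b)}{(1-b)^2}.$$
By (5), encoder 1 is silent exactly when $49/(1+72b)\le s$, which simplifies to
$$1296b^2-369b+4\le0 .$$
The roots are $b\approx0.0113$ and $b\approx0.2734$, corresponding to $R\approx0.80$ and $R\approx5.45$ nats. The strongest encoder therefore first receives all of the rate, receives none between these two values, and is needed again beyond them.

## Appendix A: Proof of Proposition 1

Encoder 1 will have one *pilot* coordinate and $p$ *probe* coordinates. The probes are slightly better copies of some directions of encoder 2. A probe is used when its direction lies almost inside the projection of encoder 2, so that it can replace part of that projection. The pilot tilts that projection by an amount that is affine in $t$, and so opens a prescribed window for each probe. For $K=3$, the pilot is moved to encoder 3.

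*Windows.* For $K=2$, choose $t_0\ge0$ outside the intervals such that $d_\ell=0$ exactly when $I_\ell$ lies to the left of $t_0$, and put $n_\ell=(d_\ell-1)_+$. For $K=3$, put $t_0=0$ and $n_\ell=d_\ell$. Let $\bar t=\max I_m$ and $\beta(t)=(t-t_0)_+$.

For each $\ell$ with $n_\ell>0$, take $n_\ell$ copies of an affine function whose modulus is less than $1$ on $\beta(I_\ell)$ and greater than $1$ on every other $\beta(I_{\ell'})$. Add the constant function $2$, and list all these functions as $\psi_j(x)=\alpha_jx-\gamma_j$, $j=1,\dots,p$. Set
$$\Lambda(t):=\operatorname{diag}\big(\psi_j(\beta(t))^2\big).$$
On $I_\ell$, the matrix $I-\Lambda(t)$ has $n_\ell$ positive and $p-n_\ell$ negative eigenvalues.

*Probe directions.* Let $\mu_j=\mu+j$, where $\mu>2(p+\bar t)$ is a large constant fixed in Step 2. Let $T_0=\operatorname{diag}(0,1,\dots,p)$, and let $\mathbf 1$ denote an all-ones vector. The $p+1$ vectors $\mathbf 1$ and $(T_0+\mu_jI)^{-1}\mathbf 1$ are linearly independent, because a nontrivial combination $c_0+\sum_jc_j/(x+\mu_j)$ has at most $p$ zeros.

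Let $w_i\in\mathbb R^{p+1}$ be a unit vector orthogonal to all of these vectors except $(T_0+\mu_iI)^{-1}\mathbf 1$. Put $T=I_p\otimes T_0$ and $a=\mathbf 1\in\mathbb R^{p(p+1)}$, and let $W$ have columns $e_i\otimes w_i$. Then
$$W^TW=I,\qquad W^Ta=0,\qquad W^T(T+\mu_jI)^{-1}a=\kappa_je_j,\quad\kappa_j\ne0.\tag{13}$$

*The system.* Define $u',v\in\mathbb R^p$ by
$$u'_j=\frac{\alpha_j}{\kappa_j\sqrt{\mu_j}},\qquad v_j=\frac{\gamma_j}{\kappa_j\sqrt{\mu_j}},$$
and put $u=(a;u')$ and $\bar W=(W;0)$. For small $\epsilon>0$, let $J=(\epsilon u^T;\bar W^T)$. By (13), $D:=JJ^T=\operatorname{diag}(\epsilon^2\|u\|^2,I_p)$. For $K=2$, take
$$L_{12}=\sqrt{1-\epsilon^5}\,J,\qquad C_2=\begin{pmatrix}T&\epsilon^2av^T\\\epsilon^2va^T&-\operatorname{diag}(\mu_j)\end{pmatrix},\qquad C_1=JC_2J^T+\operatorname{diag}(-t_0,\epsilon^4I_p).$$
Then $\|L\|<1$. Write
$$P_1=\begin{pmatrix}b&c^T\\c&\Xi\end{pmatrix},\qquad Q_1=\begin{pmatrix}q_0&q^T\\q&\Psi\end{pmatrix}.$$

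For $K=3$, delete the off-diagonal blocks of $C_1$ and assign the first coordinate to encoder 3. In this case $(b,q_0)$ stands for $(P_3,Q_3)$, the pair $(\Xi,\Psi)$ stands for $(P_1,Q_1)$, and $c=q=0$.

We claim that every sufficiently small $\epsilon$ works. Since $G_k\preceq C_k+tI$, all matrices in (6) stay bounded as $\epsilon\to0$. It therefore suffices to verify the conclusion eventually along any sequence with $\epsilon\to0$ and $t\to t^*$ in a fixed $I_\ell$, along which these matrices converge. Stars denote limits. Since $\|T\|=p$, we have $\|\Xi^*\|\le p+\bar t$.

The equation for encoder 2 is
$$G_2=C_2+tI-(1-\epsilon^5)\big[\bar W\Xi\bar W^T+\epsilon(\bar Wcu^T+uc^T\bar W^T)+\epsilon^2b\,uu^T\big].\tag{14}$$
For $K=2$, substituting $P_2=G_2+Q_2$ in the equation for encoder 1 gives
$$G_1=\operatorname{diag}(-t_0,\epsilon^4I)+t(I-D)+DP_1D-JQ_2J^T+O(\epsilon^5).\tag{15}$$
Since $G_1=P_1-Q_1$, the blocks of (15) read
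$$b-q_0=t-t_0+O(\epsilon^2),\tag{16}$$
$$c-q=\epsilon^2\|u\|^2c-\epsilon\bar W^TQ_2u+O(\epsilon^5),\tag{17}$$
$$\Psi=\bar W^TQ_2\bar W-\epsilon^4I+O(\epsilon^5).\tag{18}$$
For $K=3$, the same substitution gives (16) and (18), and (17) is not needed.

*Step 1: the pilot and the probes decouple.* From $P_1Q_1=0$ we get $c^Tq=-bq_0\le0$. Taking the inner product of (17) with $c$ yields
$$\|c\|\le2\epsilon\|\bar W^TQ_2u\|+O(\epsilon^5).\tag{19}$$
In particular, $c\to0$. Hence $b^*q_0^*=0$ and $\Xi^*\Psi^*=0$, and (16) gives $b^*=\beta(t^*)$.

By (18), $\operatorname{tr}(Q_2^*\bar W\Xi^*\bar W^T)=\operatorname{tr}(\Psi^*\Xi^*)=0$. The limit of (14),
$$C_2^*+t^*I=(P_2^*+\bar W\Xi^*\bar W^T)-Q_2^*,$$
is therefore the decomposition into positive and negative parts. Since $T+t^*I\succ0$, it follows that $\bar W^TQ_2^*=0$. Now (19) gives $c=o(\epsilon)$.

*Step 2: the tilt.* The limit of $G_2$ is block diagonal, with blocks $T+t^*I-W\Xi^*W^T$ and $\operatorname{diag}(t^*-\mu_j)$. The numbers $t^*-\mu_j$ are simple negative eigenvalues of this limit. Let $\lambda_j$ and $\zeta_j=(x_j;y_j)$ be eigenvalues and unit eigenvectors of $G_2$ converging to $t^*-\mu_j$ and $(0;e_j)$.

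By (14) and Step 1, the upper right block of $G_2$ is $-\epsilon^2a(b^*u'-v)^T+o(\epsilon^2)$. The upper part of $G_2\zeta_j=\lambda_j\zeta_j$ thus gives
$$\epsilon^{-2}x_j\to\frac{\psi_j(b^*)}{\kappa_j\sqrt{\mu_j}}\,(T+\mu_jI-W\Xi^*W^T)^{-1}a .$$
By (13) and the matrix inversion lemma,
$$\epsilon^{-2}\sqrt{|\lambda_j|}\,W^Tx_j\to\psi_j(b^*)\,Ve_j,$$
where $V$ is the $p\times p$ matrix with columns
$$Ve_j=\sqrt{1-t^*/\mu_j}\ \big(I-W^T(T+\mu_jI)^{-1}W\,\Xi^*\big)^{-1}e_j .$$

Since $\|(T+\mu_jI)^{-1}\|\le1/\mu$ and $\|\Xi^*\|\le p+\bar t$, we have $\|V-I\|=O(1/\mu)$, with a constant that depends only on $p$ and $\bar t$. The function $\Lambda$ does not depend on $\mu$. We can therefore fix $\mu$, independently of the sequence, so that $I-V\Lambda(t^*)V^T$ has $n_\ell$ positive and $p-n_\ell$ negative eigenvalues.

*Step 3: the case $t^*>t_0$.* Write
$$Q_2=\sum_j|\lambda_j|\zeta_j\zeta_j^T+Q',$$
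where $Q'\succeq0$ collects the remaining negative eigenvalues of $G_2$. By (18) and Step 2,
$$\bar W^TQ'\bar W-\Psi=\epsilon^4\big(I-V\Lambda(t^*)V^T+o(1)\big).$$
The left-hand side is a difference of positive semidefinite matrices. Hence, eventually,
$$\operatorname{rank}Q'\ge n_\ell,\qquad\operatorname{rank}\Psi\ge p-n_\ell.\tag{20}$$

Here $b^*>0$, so we may set $\Xi'=\Xi-cc^T/b\succeq0$. By (14),
$$G_2+(1-\epsilon^5)\bar W\Xi'\bar W^T\to C_2^*+t^*I,$$
and the limit is nonsingular with exactly $p$ negative eigenvalues. So $G_2$ eventually has at most $p+\operatorname{rank}\Xi'$ negative eigenvalues. It has exactly $p+\operatorname{rank}Q'$ of them, and (20) gives $\operatorname{rank}\Xi'\ge n_\ell$.

For $K=2$, we obtain $\operatorname{rank}P_1=1+\operatorname{rank}\Xi'\ge1+n_\ell$ and $\operatorname{rank}Q_1\ge p-n_\ell$, while $G_1$ has size $p+1$. For $K=3$, we obtain $\operatorname{rank}P_1\ge n_\ell$ and $\operatorname{rank}Q_1\ge p-n_\ell$, while $G_1$ has size $p$. In both cases equality must hold. Thus $G_1$ is nonsingular with $d_\ell$ positive eigenvalues.

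*Step 4: the case $t^*<t_0$.* Here $K=2$ and $d_\ell=n_\ell=0$. We verify that $P_1=0$ and $P_2=(C_2+tI)_+$ solve (6).

With this choice, (14) and (15) hold, and Step 2 applies with $b=0$, $c=0$ and $\Xi=0$. Since $T+t^*I\succ0$, the $\lambda_j$ are eventually the only negative eigenvalues of $G_2$. Hence $Q_2\bar W=O(\epsilon^2)$, and the off-diagonal block of (15) is $O(\epsilon^3)$. Therefore
$$\operatorname{diag}(1,\epsilon^{-2}I)\,G_1\operatorname{diag}(1,\epsilon^{-2}I)\to\operatorname{diag}\big(t^*-t_0,\ I-V\Lambda(t^*)V^T\big)\prec0 .$$
So eventually $G_1\prec0$, and the proposed pair is the unique solution. ∎

## Appendix B: Proof of Proposition 3

By symmetry and Theorem 1 ii), it suffices to show that $r_1$ cannot leave the value $2$. After rotating the observations and deleting zero rows, we may assume that both $H_k$ have full row rank; if one of them vanishes, Theorem 1 i) applies.

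Put $W=\Sigma/s$ and $T_k=H_kWH_k^H\succ0$. By (3) and (4), $B_k=(I-T_k^{-1})_+$. Thus $r_1=2$ means that $M_1=2$ and $T_1\succ I$. We show that $T_1$ then increases with $\tau=-\log s$.

The path $B(s)$ is continuous, and it is semialgebraic by the proof of Proposition 2. Outside finitely many points it is therefore differentiable, with locally constant ranks. It suffices to show $\dot T_1\succeq0$ at such points, where dots denote derivatives in $\tau$.

Write $H_kW^{1/2}=T_k^{1/2}V_k^H$ with $V_k^HV_k=I$, and set
$$\theta=\frac s{1+s},\qquad L=\sqrt\theta\,V_1^HV_2,\qquad D_k=(1+s)\,T_k^{1/2}\dot B_kT_k^{1/2}.$$
Note that $\|L\|<1$. Differentiating $W^{-1}=s(I+\sum_kH_k^HB_kH_k)$ gives
$$T_1^{-1/2}\dot T_1T_1^{-1/2}=I-\theta D_1-LD_2L^H,\tag{21}$$
$$T_2^{-1/2}\dot T_2T_2^{-1/2}=I-\theta D_2-L^HD_1L.\tag{22}$$
Since $B_1=I-T_1^{-1}$, the left-hand side of (21) equals $(1-\theta)D_1$. So $D_1=I-LD_2L^H$, and we must show that $D_1\succeq0$.

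If $r_2=0$, then $D_1=I$. If $r_2=M_2$, then likewise $D_2=I-L^HD_1L$, and the unique solution of the two equations has $D_1=(I+LL^H)^{-1}$.

There remains the case $M_2=2$, $r_2=1$. Work in an eigenbasis of $T_2$, with eigenvalues $\lambda>1\ge\lambda'$. Choose its phases so that
$$A:=L^HL=\begin{pmatrix}p&q\\q&r\end{pmatrix}$$
is real. By first-order perturbation theory, the entries $(1,1)$, $(1,2)$ and $(2,2)$ of $(1-\theta)D_2$ are those of the left-hand side of (22), multiplied respectively by
$$1,\qquad\frac{\lambda'(\lambda-1)}{\lambda-\lambda'}\in(0,1],\qquad0 .$$
Write $x=(D_2)_{11}$ and $y=(D_2)_{12}$. Using $I-L^HD_1L=I-A+AD_2A$, we obtain, for some $\kappa\ge1$,
$$x=1-p+p^2x+pq(y+\bar y),\qquad\kappa y=-q+pqx+pry+q^2\bar y.\tag{23}$$
Taking imaginary parts shows that $y$ is real.

The matrices $LD_2L^H$ and $AD_2$ have the same eigenvalues, so it suffices to show that those of $AD_2$ are less than one. If $q=0$, they are $p/(1+p)$ and $0$.

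Otherwise $p,r>0$. Put $u=1-px$ and $e=\kappa-pr-q^2$. Since $A\prec I$, we have $q^2\le(1-p)(1-r)$, and hence
$$e\ge p(1-r)+r(1-p),\qquad(1-p^2)e-2p^2q^2\ge(1-p)^2(p+r).$$
Equations (23) become
$$y=-qu/e,\qquad u\big[(1-p^2)e-2p^2q^2\big]=(1-p)e .$$
Thus $0<u\le e/[(1-p)(p+r)]$, and
$$y^2|A|\le\frac{q^2u^2pr}{e^2}\le u\cdot\frac{p(1-r)}e\cdot\frac r{p+r}<u .$$
It follows that
$$|I-AD_2|=u+\frac{2q^2u}{e}-y^2|A|>0 .$$
The eigenvalues of $AD_2$ are real, with product $-y^2|A|\le0$. One of them is therefore nonpositive, and the last inequality shows that the other is less than one. ∎
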